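# Smoothed complexity of the implicit solution function of Z-matrix linear complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The least element solution of a Z-matrix linear complementarity problem of order $m$ with constant vector $p+Nx$ is a convex piecewise affine function of $x\in R^n$. We ask how many pieces it has on $[-1,1]^n$ when $p$ is subject to noise. If the entries of $p$ are independent with densities at most $1/\sigma$, we show that the expected number is at most $(12m)^n\max(1,K/\sigma)^{(n-1)/2}$, where $K$ bounds the slopes of the basic slack variables. For P-matrices the exponent of $1/\sigma$ can be $n$, up to logarithmic factors. For fixed $n$ and $\varepsilon>0$, small $\sigma$ and $m\ge\sigma^{-\varepsilon}$, our bound is attained up to a constant factor under Gaussian noise. The extremal matrices are well-conditioned M-matrices, and can be taken either symmetric or triangular. We apply the results to linear programs with complementarity constraints and to input convex neural networks.

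**Keywords** Linear complementarity problem · Z-matrix · Parametric programming · Smoothed analysis · Convexity

**Mathematics Subject Classification** 90C31 · 90C33 · 68Q87

## 1 Introduction

Obstacle problems, optimal stopping problems and bilevel models lead to linear complementarity constraints (LCC)

$$0\le y\perp q(x)+My\ge0,\qquad q(x)=p+Nx, \tag{1.1}$$

where $M\in R^{m\times m}$, $N\in R^{m\times n}$ and $p\in R^m$. A basic example is the linear program with linear complementarity constraints

$$\begin{array}{ll}\text{minimize}& c^Tx+d^Ty\\ \text{subject to}& Ax\le b,\quad 0\le y\perp p+Nx+My\ge0.\end{array}\tag{1.2}$$

Often the number $n$ of parameters is small while $m$ is large.

We take $M$ to be a Z-matrix, so its off-diagonal entries are nonpositive. By an M-matrix we mean a Z-matrix with a nonnegative inverse. Put

$$\mathcal F(x)=\{y\ge0\mid q(x)+My\ge0\},\qquad \mathcal X=\{x\mid\mathcal F(x)\neq\emptyset\}.$$

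For $x\in\mathcal X$ the set $\mathcal F(x)$ has a least element $y(x)$, which solves (1.1). If $M$ is an M-matrix, then $\mathcal X=R^n$ and the solution is unique [7].

Chen and Xiang [5] called $y(\cdot)$ the implicit solution function and proved that its components are convex when $M$ is a $P_0$ and Z matrix. They used this to turn (1.2) into a convex program when $d\ge0$. For general $d$ the problem is not convex, and one can instead solve a linear program on each affine piece of $y(\cdot)$. This raises the question we study: *does the convexity of the implicit solution function limit the number of its pieces, and by how much?*

Call $J\subseteq\{1,\dots,m\}$ *admissible* if $J=\emptyset$ or $M_{JJ}$ is an M-matrix. Subsets of admissible sets are admissible. For admissible $J$ define

$$y^J_J(x)=-M_{JJ}^{-1}q_J(x),\qquad y^J_i(x)=0\ \ (i\notin J),\qquad w^J(x)=q(x)+My^J(x).$$

With $Q=[-1,1]^n$, the *cell* of $J$ is the polytope

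$$R_J=\{x\in Q\mid y^J(x)\ge0,\ w^J(x)\ge0\}.$$

Let $\nu$ be the number of nonempty cells. When $p$ has a density, the nonempty cells are almost surely the distinct affine pieces of $y(\cdot)$ on $Q\cap\mathcal X$ (see Sect. 2). The scale of the problem is measured by the largest slope of a slack $w_i^J$,

$$K=\max\{\|N_i-M_{iJ}M_{JJ}^{-1}N_J\|_1\mid J\text{ admissible},\ i\notin J\},\tag{1.3}$$

where $N_i$ is the $i$th row of $N$. If $\Gamma=\max_J\|M_{JJ}^{-1}\|_\infty$ over admissible $J$, as in [5], then $K\le\|N\|_\infty(1+\|M\|_\infty\Gamma)$.

We work in the framework of smoothed analysis [13], with the bounded density model of [3]. The matrices $M$ and $N$ are arbitrary and only $p$ is random. In Sect. 2 we prove that, if the $p_i$ are independent with densities at most $1/\sigma$, then

$$\mathbb E\,\nu\le(12m)^n\max(1,K/\sigma)^{(n-1)/2}.\tag{1.4}$$

In Sect. 3 we show that both exponents are exact. For fixed $n$ and $\varepsilon>0$, small $\sigma$ and $m\ge\sigma^{-\varepsilon}$, the worst expected number of pieces with $K\le6$ and Gaussian noise of standard deviation $\sigma$ is

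$$\Theta\big(m^n\sigma^{-(n-1)/2}\big).$$

This remains true if $M$ is restricted to symmetric M-matrices, or to triangular ones. For P-matrices the exponent of $1/\sigma$ can be $n$, up to logarithmic factors (Example 2.1). Thus convexity removes one dimension from the exponent and halves what remains.

Parametric problems with an M-matrix go back to Cottle [6], who studied monotonicity along a ray. For P-matrices, Murty [12] showed that a line can cross all $2^m$ complementary cones. The closest work to ours is that of Hanin and Rolnick [9] on ReLU networks with random biases, which correspond to unit triangular $M$ with entries of any sign. They count vertices by an integral formula, and in our notation their method gives a bound of order $m^n(K/\sigma)^n$ for $\sigma\le K$. We use the same count of vertices. The new step is Lemma 2.2, which estimates the integral by means of the gradient map of an auxiliary convex function.

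The exponent $(n-1)/2$ is familiar from the approximation of convex bodies by polytopes [8], and our use of the Cauchy–Schwarz inequality resembles classical estimates of affine surface area [10]. The dependence $\sigma^{-1/2}$ found by Bach and Huiberts [2] for the simplex method concerns a different model, with one-dimensional paths and a perturbed constraint matrix. Our examples use the sawtooth compositions of [11,14]. We know of no earlier bound of the form (1.4), or matching lower bound, for M-matrices or for input convex networks.

Throughout, $t^+=\max(t,0)$ is applied componentwise and $e$ is the vector of ones. We write $w(x)=q(x)+My(x)$ and $J(x)=\{i\mid y_i(x)>0\}$, and call $J(x)$ the *support* at $x$.

## 2 $M$ is a Z-matrix

This section proves (1.4) for every Z-matrix. We begin with standard properties of the least element (cf. [5,7]).

**Lemma 2.1** *Let $M$ be a Z-matrix.*

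(i) *If $J$ is admissible, then $y^J(x)\le y$ for all $y\in\mathcal F(x)$.*

(ii) *If $x\in\mathcal X$, then $J(x)$ is admissible.*

(iii) *Let $J$ be admissible and $x\in Q$. Then $x\in R_J$ if and only if $x\in\mathcal X$ and $J(x)\subseteq J\subseteq\{i\mid w_i(x)=0\}$. In that case $y(x)=y^J(x)$.*

*Proof* (i) The sign pattern of $M$ gives $M_{JJ}y_J\ge-q_J(x)$. Multiply by $M_{JJ}^{-1}\ge0$.

(ii) Suppose that $J=J(x)$ is not admissible. The Perron–Frobenius theorem [4] gives a nonzero $v\ge0$, supported in $J$, with $M_{JJ}v_J\le0$. Then $Mv\le0$, so $y(x)-\delta v\in\mathcal F(x)$ for small $\delta>0$. This contradicts the minimality of $y(x)$.

(iii) If $x\in R_J$, then $y^J(x)\in\mathcal F(x)$, and (i) shows that it is the least element. The two inclusions follow. Conversely, the inclusions give $M_{JJ}y_J(x)=-q_J(x)$ and hence $y(x)=y^J(x)$. ∎

Thus the cells cover $Q\cap\mathcal X$, and $\nu$ is at least the number of different supports. Also, $y(\cdot)$ is affine on the segment between any two points of $Q\cap\mathcal X$ with the same support.

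The main estimate concerns a square system of convex equations with a random right-hand side.

**Lemma 2.2** *Let $g_1,\dots,g_k$ be convex piecewise affine functions on $R^k$ whose gradients have $\ell_1$-norm at most $K$. Let $v_1,\dots,v_k$ be independent random variables with densities $\phi_i\le1/\sigma$. Then the number $Z(v)$ of solutions $x\in[-1,1]^k$ of $g(x)=v$ satisfies*

$$\mathbb E\,Z\le5^k(K/\sigma)^{(k-1)/2}.$$

*Proof* A convex function of one variable takes every value except its minimum at most twice. This settles $k=1$, so let $k\ge2$.

Divide the cube into finitely many polytopes on which $g$ is affine. Let $\Omega$ be the union of the interiors of those on which the Jacobian $\nabla g$ is nonsingular. The rest of the cube is mapped to a null set. A change of variables on each polytope gives

$$\mathbb E\,Z=\int_\Omega|\det\nabla g(x)|\prod_{i=1}^k\phi_i(g_i(x))\,dx.\tag{2.1}$$

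Since $Z$ is bounded almost everywhere, $\mathbb E\,Z$ is continuous under $L^1$ convergence of the densities. By convolving with narrow Gaussians, we may therefore assume that each $\phi_i$ is smooth and positive.

Let $\Phi_i$ be the distribution function of $v_i$, and let $\Psi_i$ be an antiderivative of $\Phi_i$. Each $\Psi_i$ is convex and increasing, so

$$U(x)=\sum_{i=1}^k\Psi_i(g_i(x))$$

is convex on $R^k$. On $\Omega$ it is smooth, with

$$\nabla U=\sum_i\Phi_i(g_i)\nabla g_i,\qquad\nabla^2U=\sum_i\phi_i(g_i)\nabla g_i\nabla g_i^T.$$

There the gradients $\nabla g_i$ are linearly independent. Hence $0<\|\nabla U\|_1\le kK$, the Hessian is positive definite, and

$$\det\nabla^2U=(\det\nabla g)^2\prod_i\phi_i(g_i).$$

Applying the Cauchy–Schwarz inequality to (2.1), we get

$$(\mathbb E\,Z)^2\le\int_\Omega\frac{\det\nabla^2U}{\|\nabla U\|_1}\,dx\ \cdot\int_\Omega\|\nabla U\|_1\prod_i\phi_i(g_i)\,dx.\tag{2.2}$$

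The map $\nabla U$ is injective on $\Omega$. Indeed, if two distinct points had the same gradient, the convex function $U$ would be affine between them, although its Hessian is positive definite near both. Substituting $z=\nabla U(x)$, we bound the first factor of (2.2) by

$$\int_{\|z\|_1\le kK}\frac{dz}{\|z\|_1}=\int_0^{kK}\frac{2^k\tau^{k-2}}{(k-1)!}\,d\tau=\frac{2^k(kK)^{k-1}}{(k-1)\,(k-1)!}.\tag{2.3}$$

For the second factor, $\Phi_i\le1$ and $\phi_i\le1/\sigma$ give

$$\|\nabla U\|_1\prod_i\phi_i(g_i)\le\sigma^{1-k}\sum_{i,j}\phi_i(g_i)\,|\partial_jg_i|=\sigma^{1-k}\sum_{i,j}|\partial_j(\Phi_i\circ g_i)|.$$

On a line parallel to the $j$th axis, convexity of $g_i$ makes $\Phi_i\circ g_i$ first nonincreasing and then nondecreasing. Its values lie in $[0,1]$, so its total variation on the line is at most 2. By Fubini's theorem, the second factor is at most $k^22^k\sigma^{1-k}$.

Together with (2.3), this yields

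$$(\mathbb E\,Z)^2\le4^k\,\frac{k^2}{k-1}\,\frac{k^k}{k!}\,(K/\sigma)^{k-1}\le4^k\cdot2k\exp(k)\,(K/\sigma)^{k-1}\le25^k(K/\sigma)^{k-1}.\qquad∎$$

**Theorem 2.1** *Let $M$ be a Z-matrix, and let $p_1,\dots,p_m$ be independent with densities at most $1/\sigma$. Then*

$$\mathbb E\,\nu\le2^n\Big[1+\sum_{k=1}^n\binom nk\binom mk5^k\Big(\frac K\sigma\Big)^{(k-1)/2}\Big]\le(12m)^n\max(1,K/\sigma)^{(n-1)/2}.$$

*Proof* We first reduce the problem to counting vertices. For admissible $J$, collect the $m$ affine functions $y^J_i$ $(i\in J)$ and $w^J_i$ $(i\notin J)$ in a vector $\zeta^J(x)$. It equals $T_J(p+Nx)$ for an invertible matrix $T_J$.

Let $F$ be a face of $Q$ of dimension $k$. The vectors $p$ for which $k+1$ prescribed entries of $\zeta^J$ vanish at some point of $F$ lie in an affine space of dimension at most $(m-k-1)+k<m$. So almost surely, for all $J$ and $F$, at most $\dim F$ entries of $\zeta^J$ vanish at any point of $F$. Fix such a $p$.

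A nonempty cell $R_J$ has a vertex $x$, which lies in the relative interior of some face $F$. As $x$ is a vertex, at least $k=\dim F$ entries of $\zeta^J(x)$ vanish, and hence exactly $k$ do. By Lemma 2.1(iii), their indices form the set

$$I(x)=\{i\mid y_i(x)=w_i(x)=0\},$$

and $x$ lies in at most $2^k$ cells. Let $Z_{F,I}$ be the number of $x\in F\cap\mathcal X$ with $I(x)=I$. Then

$$\nu\le\sum_F\ \sum_{|I|=\dim F}2^{|I|}Z_{F,I}.\tag{2.4}$$

Next we describe the points counted by $Z_{F,I}$ by convex equations that separate $p_I$ from the other data. For $i\in I$ and $x\in R^n$ define

$$g_i(x)=\max\{p_i-w_i^J(x)\mid J\text{ admissible},\ J\cap I=\emptyset\}.$$

Since

$$p_i-w^J_i(x)=-N_ix+M_{iJ}M_{JJ}^{-1}(p_J+N_Jx),$$

the function $g_i$ is convex and piecewise affine. Its gradients have $\ell_1$-norm at most $K$, and it does not depend on $p_I$.

Suppose that $x\in\mathcal X$ and $I(x)=I$. Let $i\in I$, and let $J$ be admissible and disjoint from $I$. By Lemma 2.1(i), $y^J(x)\le y(x)$, and both vectors have $i$th entry zero. The sign pattern of $M$ then gives $w_i^J(x)\ge w_i(x)=0$. Equality holds for $J=J(x)$, which is admissible and disjoint from $I$. Therefore

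$$g_i(x)=p_i\qquad(i\in I).$$

For $k=|I|=\dim F\ge1$, condition on the entries of $p$ outside $I$ and apply Lemma 2.2 on $F$. This gives

$$\mathbb E\,Z_{F,I}\le5^k(K/\sigma)^{(k-1)/2}.$$

For $k=0$ we have $Z_{F,I}\le1$. The cube has $\binom nk2^{n-k}$ faces of dimension $k$, so (2.4) gives the first inequality. The second follows from $\binom mk\le m^k$ and $2(1+5m)\le12m$. ∎

**Remark 2.1** In this proof exactly $n$ constraints of $R_J$, including those of $Q$, are active at each vertex. Their gradients are therefore independent, and $R_J$ has interior points with support exactly $J$. So $\nu$ is almost surely equal both to the number of supports and to the number of distinct affine pieces of $y(\cdot)$.

**Remark 2.2** For $n=1$ the bound does not involve $\sigma$. This has a direct explanation. By convexity, the set $\{x\in\mathcal X\mid y_i(x)=0\}$ is an interval, so each index enters or leaves the support at most twice.

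Cells and the constant $K$ can be defined in the same way for a P-matrix, with all index sets admissible. The tent map shows that Theorem 2.1 fails in that class.

**Example 2.1** For $s\in[-1,1]$ and $k=1,\dots,L$, consider the variables $y_k,y_k'$ given by

$$h_1=s,\qquad y_k=(h_k-\xi_k)^+,\qquad y_k'=(-h_k-\xi_k')^+,\qquad h_{k+1}=y_k+y_k'-2^{-k}.$$

This is an LCC with a unit triangular matrix, and $\xi,\xi'$ perturb $p$. For every index set $J$ the slope of each $h_k$ is $0$ or $\pm1$, so $K=1$.

Without noise, $h_{k+1}=|h_k|-2^{-k}$. Start from $h_L=\pm2^{-L}$ and work backwards. Each of the $2^L$ sign patterns of $(h_1,\dots,h_L)$ is then obtained with $2^{-L}\le|h_k|\le2^{1-k}-2^{-L}$ for all $k$.

Noise uniform on $[-\sigma,\sigma]$ changes $h_k$ by at most $2(k-1)\sigma$, so all these patterns survive if $2L\sigma<2^{-L}$. Take the largest such $L$ and use $n$ independent copies. Then $m=O(n\log(1/\sigma))$, while $\nu$ is at least of order $(\sigma\log(1/\sigma))^{-n}$.

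## 3 $M$ is a triangular or symmetric M-matrix

We now show that Theorem 2.1 is sharp. The lower bound is deterministic: it holds for every sufficiently small perturbation with distinct entries.

**Theorem 3.1** *Fix $n\ge1$ and $\varepsilon>0$. There are $c_0,\sigma_0>0$ with the following property. For $0<\sigma\le\sigma_0$ and $m\ge\sigma^{-\varepsilon}$, there exist an M-matrix $M$ of order $m$, a matrix $N$ and a vector $\bar p$ with*

$$\|I-M\|_\infty\le\tfrac12,\qquad\|N\|_\infty\le3,$$

*such that for $p=\bar p+\xi$,*

$$\nu\ge c_0\,m^n\sigma^{-(n-1)/2}$$

*whenever $\|\xi\|_1\le m\sigma$ and the entries of $\xi$ are distinct. The matrix $M$ can be chosen* (a) *unit lower triangular, or* (b) *symmetric.*

The norm bounds and (1.3) give $K\le3(1+\frac12\cdot2)=6$.

Both constructions write $x=(s,t)\in R^{n-1}\times R$. They build a sawtooth function of each $s_j$, whose weights have both signs. A common positive term is added to the weights to make them nonnegative, and the last parameter $t$ cancels this term along a hypersurface. We will use that $y=(By-Nx-p)^+$ is equivalent to (1.1) with $M=I-B$.

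*Proof* **Common data.** Put

$$L=\lceil1/\varepsilon\rceil,\qquad\beta=L(n-1)+n,\qquad\gamma=\frac1{40\beta},\qquad\lambda=8\beta\sigma,$$

$$r=\big\lfloor\gamma^{1/2}(10\lambda)^{-1/(2L)}\big\rfloor,\qquad\alpha_\ell=(\gamma/r^2)^\ell,\qquad a=r\Big\lfloor\frac m{2\beta r}\Big\rfloor.$$

Since $r\le\sigma^{-\varepsilon/2}$ for $\sigma\le1$, we can choose $\sigma_0$ so that $r\ge10$ and $m\ge2\beta r$. Then

$$\alpha_L\ge10\lambda,\qquad2\beta a\le m\le4\beta a,\qquad\|\xi\|_1\le a\lambda/2.\tag{3.1}$$

We construct systems of order $\beta a$ and $2\beta a$. They are padded to order $m$ with an identity block in $M$ and zero rows in $N$, which does not decrease the number of supports.

Take $\beta$ disjoint blocks of $a$ indices each. These are $C_{\ell j}$ for $1\le\ell\le L$ and $1\le j<n$, listed by increasing $\ell$, followed by $P_1,\dots,P_n$. (For $n=1$ there is only $P_1$.) In $C_{\ell j}$, assign each level $l=0,\dots,r-1$ to $a/r$ indices. An index $i$ of level $l$ receives

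$$\theta_i=\frac{l\,\alpha_{\ell-1}}r,\qquad\omega_i=\begin{cases}\gamma/a&\text{if }l=0,\\2(-1)^l\gamma/a&\text{if }l\ge1.\end{cases}$$

Divide $[0,\alpha_{\ell-1}]$ into $r$ equal intervals, called *teeth*. The function

$$f_\ell(u)=\sum_{i\in C_{\ell j}}\omega_i(u-\theta_i)^+$$

has slope $(-1)^l\gamma/r$ on the $l$th tooth. It therefore maps each tooth affinely onto $[0,\alpha_\ell]$.

In both cases we produce a map $V:R^n\to R^n$ such that

$$y_i(x)=(V_j(x)-\xi_i)^+\qquad(i\in P_j),\tag{3.2}$$

and prove the following claim.

> *Claim.* Each $v\in(-\lambda,\lambda)^n$ is the value of $V$ at $(r/5)^{L(n-1)}$ or more points of $Q$ with pairwise different supports.

The claim implies the theorem. By (3.1), at least $a/2$ of the distinct numbers $\xi_i$, $i\in P_j$, lie in $(-\lambda,\lambda)$. So the set $\{i\in P_j\mid\xi_i<v_j\}$ takes at least $a/2$ values as $v_j$ ranges over this interval. By (3.2), this set is the part of the support in $P_j$. Hence

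$$\nu\ge(a/2)^n(r/5)^{L(n-1)}.$$

Here $a\ge m/(4\beta)$ and $r^L\ge2^{-L}\gamma^{L/2}(80\beta\sigma)^{-1/2}$, which gives the stated bound.

**(a) The triangular case.** Starting from $h_{0j}=s_j$ and $G_0=-t$, define for $\ell=1,\dots,L$ and $j<n$

$$u_{\ell j}=h_{\ell-1,j}+G_{\ell-1},\qquad y_i=(u_{\ell j}-\theta_i-\xi_i)^+\quad(i\in C_{\ell j}),\tag{3.3}$$

$$h_{\ell j}=\sum_{i\in C_{\ell j}}\omega_iy_i,\qquad G_\ell=G_{\ell-1}+\frac{2\gamma}a\sum_{j<n}\sum_{i\in C_{\ell j}}y_i.\tag{3.4}$$

The remaining variables are defined by (3.2), with

$$V_j=h_{Lj}-\alpha_L/2+G_L\quad(j<n),\qquad V_n=G_L.$$

Since $|\omega_i|\le2\gamma/a$, this system has the form $y=(By-Nx-\bar p-\xi)^+$ with $B$ strictly lower triangular and all entries of $B$ in $[0,4\gamma/a]$. Thus $M=I-B$ is an M-matrix, $\|B\|_\infty\le1/10$ and $\|N\|_\infty\le2$.

The quantity $h_{\ell j}$ is a continuous function of $u_{\ell j}$ alone. By (3.1),

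$$|h_{\ell j}-f_\ell(u_{\ell j})|\le\frac{2\gamma}a\|\xi\|_1\le\gamma\lambda<\alpha_\ell/5.\tag{3.5}$$

For each $(\ell,j)$ choose a tooth contained in $[0.3\alpha_{\ell-1},0.7\alpha_{\ell-1}]$. There are at least $0.4r-2\ge r/5$ such teeth. Given $v$ and these choices, we solve (3.3)–(3.4) backwards, maintaining

$$|G_\ell|\le\alpha_\ell/10,\qquad h_{\ell j}\in[0.2\alpha_\ell,\,0.8\alpha_\ell].\tag{3.6}$$

Start with $G_L=v_n$ and $h_{Lj}=\alpha_L/2+v_j-v_n$. These satisfy (3.6), because $\lambda\le\alpha_L/10$.

Suppose that (3.6) holds for $\ell$. By (3.5) and the intermediate value theorem, the chosen tooth contains a point $u_{\ell j}$ that produces the required $h_{\ell j}$. This determines the $y_i$ of layer $\ell$, and $y_i\le\alpha_{\ell-1}+|\xi_i|$. Equation (3.4) then determines $G_{\ell-1}$, and

$$|G_{\ell-1}|\le\alpha_\ell/10+2\gamma n\,\alpha_{\ell-1}\le\alpha_{\ell-1}/10.$$

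Consequently $h_{\ell-1,j}=u_{\ell j}-G_{\ell-1}$ satisfies (3.6) as well. At $\ell=0$ we obtain a point $x=(h_{01},\dots,h_{0,n-1},-G_0)\in Q$ with $V(x)=v$.

Suppose that two different choices of teeth gave points with the same support. Then $y(\cdot)$ is affine on the segment between them, and so is every $h_{\ell j}$. Hence $h_{\ell j}$ stays in $[0.2\alpha_\ell,0.8\alpha_\ell]$ on this segment. But for a pair $(\ell,j)$ where the choices differ, $u_{\ell j}$ passes through an endpoint of a tooth. There $f_\ell$ equals $0$ or $\alpha_\ell$, contradicting (3.5). This proves the claim in case (a).

**(b) The symmetric case.** Let $k=\beta a$. We first define a noiseless system in $z\in R^k$, with weights of both signs. Put $h_{0j}=s_j$ and $h_{\ell j}=\sum_{i\in C_{\ell j}}\omega_iz_i$, and let

$$z_i=\begin{cases}(h_{\ell-1,j}-\theta_i)^+&\text{if }i\in C_{\ell j},\\(h_{Lj}-\alpha_L/2)^+&\text{if }i\in P_j,\ j<n,\\0&\text{if }i\in P_n.\end{cases}$$

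Write this as $z=(\eta(s)+Wz)^+$. Here $\eta$ is affine, and $W$ is strictly lower triangular with entries of modulus at most $2\gamma/a$.

For $s\in[0,1]^{n-1}$, all entries of $\eta+Wz$ lie in $[-1,1]$, and $h_{Lj}=f(s_j)$ with $f=f_L\circ\dots\circ f_1$. At the *nodes* $0,r^{-L},2r^{-L},\dots,1$, the function $f$ takes the values $0$ and $\alpha_L$ alternately.

We symmetrize by doubling the variables. Set $z'=z-\eta-Wz=(-\eta-Wz)^+$ and

$$\hat y(s)=\begin{pmatrix}z\\z'\end{pmatrix},\qquad\hat\eta(s)=\begin{pmatrix}(I-W^T)\eta\\-\eta\end{pmatrix},\qquad S=\begin{pmatrix}W+W^T-W^TW&-W^T\\-W&0\end{pmatrix}.$$

Direct multiplication gives

$$\hat\eta+S\hat y=\begin{pmatrix}\eta+Wz\\-\eta-Wz\end{pmatrix},\qquad\text{so}\qquad\hat y=(\hat\eta+S\hat y)^+.\tag{3.7}$$

The matrix $S$ is symmetric. Its entries have modulus at most $2\gamma/a+k(2\gamma/a)^2\le\kappa$, where $\kappa=4\gamma/a$. Note that $2k\kappa=1/5$. Define

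$$M=I-S-\kappa ee^T,\qquad q(x)=-\hat\eta(s)+te+\xi.$$

Then $I-M\ge0$ and $\|I-M\|_\infty\le2/5$, so $M$ is a symmetric M-matrix. Also $\|N\|_\infty\le2+\|W^T\|_\infty\le3$. The constraints (1.1) become

$$y=(\hat\eta(s)+Sy+\rho e-\xi)^+,\qquad\rho=\kappa e^Ty-t.\tag{3.8}$$

For $i\in P_j$, in the first half of the variables, column $i$ of $W$ is zero. Hence $(\hat\eta+Sy)_i+\rho$ is the same for all $i\in P_j$, and we call this value $V_j$. Then (3.2) holds, $V$ is an affine function of $(x,y)$, and $V_n=\rho$.

Fix $v\in(-\lambda,\lambda)^n$, and regard $\rho=v_n$ as given. Since $\|S\|_\infty\le1/5$, the first equation of (3.8) has a unique solution $Y(s)$, which is continuous in $s$. With $t(s)=\kappa e^TY(s)-v_n$ we have $Y(s)=y(s,t(s))$.

The matrices $W$ and $S$ do not couple blocks with different second index $j$, where $P_j$ is counted with the blocks $C_{\ell j}$. So for $j<n$ the value $V_j(s,t(s))$ depends only on $s_j$.

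Let $s\in[0,1]^{n-1}$ and $\Delta=\kappa\|Y(s)-\hat y(s)\|_1$. Comparing (3.7) with (3.8) gives $|Y_i-\hat y_i|\le\Delta+\lambda+|\xi_i|$. Summing over $i$ and using (3.1), we find

$$\Delta\le\tfrac15(\Delta+\lambda)+\tfrac1{20}\lambda,$$

so $\Delta<\lambda$. It follows that $|t(s)|\le1/5+2\lambda\le1$ and

$$\big|V_j(s,t(s))-f(s_j)+\alpha_L/2\big|<2\lambda\qquad(j<n).$$

As $\alpha_L\ge10\lambda$, the values of $V_j$ at the nodes are alternately below $-3\lambda$ and above $3\lambda$. Thus $V_j=v_j$ has a solution $s_j$ strictly between any two consecutive nodes. Choosing one such solution in each interval, for each $j$, gives $r^{L(n-1)}$ points of $Q$ with $V=v$.

If two of these points had the same support, $V$ would be affine, and hence equal to $v$, on the segment between them. In particular $\rho=v_n$ there, so $y=Y(s)$ along the segment. But some $s_j$ passes through a node, where $|V_j|>3\lambda$. This contradiction proves the claim in case (b). ∎

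**Corollary 3.1** *Fix $n\ge1$ and $\varepsilon>0$, let $\sigma$ be sufficiently small, and let $m\ge\sigma^{-\varepsilon}$. Let $p=\bar p+\xi$, where the $\xi_i$ are independent normal variables with mean zero and variance $\sigma^2$. The supremum of $\mathbb E\,\nu$ over all data $(M,N,\bar p)$ with $M$ a Z-matrix and $K\le6$ is*

$$\Theta\big(m^n\sigma^{-(n-1)/2}\big),$$

*with constants depending only on $n$ and $\varepsilon$. The same holds if $M$ ranges only over symmetric M-matrices, or only over unit triangular M-matrices.*

*Proof* The normal density is less than $1/\sigma$, so Theorem 2.1 gives the upper bound. Since $\mathbb E|\xi_i|<0.8\sigma$, Markov's inequality gives $\|\xi\|_1\le m\sigma$ with probability at least $1/5$. The entries of $\xi$ are almost surely distinct, so Theorem 3.1 gives the lower bound. ∎

## 4 Applications

We first consider (1.2) with no sign condition on $d$. The method is the usual search through adjacent cells, and Theorem 2.1 bounds its cost.

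**Proposition 4.1** *Let $M$ be an M-matrix, or a singular irreducible $P_0$ and Z matrix, and suppose that $\mathcal D=\{x\mid Ax\le b\}\subseteq Q$. For arbitrary $c$ and $d$, one can find a global solution of* (1.2)*, or show that it is infeasible or unbounded, by solving at most $m\nu+4$ linear programs. If the $p_i$ are independent with densities at most $1/\sigma$, the expected number of linear programs is at most*

$$m(12m)^n\max(1,K/\sigma)^{(n-1)/2}+4.$$

*Proof* If $M$ is an M-matrix, then $y(x)$ is the only solution of (1.1). In the singular case, let $\pi>0$ satisfy $M\pi=0$. By Theorem 3.4 of [5], the solution set for $x\in\mathcal X$ is $\{y(x)\}$ if $w(x)\ne0$, and $\{y(x)+\tau\pi\mid\tau\ge0\}$ otherwise.

Hence (1.2) is unbounded if $d^T\pi<0$ and the system $x\in\mathcal D$, $y\ge0$, $q(x)+My=0$ is feasible. One linear program tests this. In all other cases it suffices to minimize $c^Tx+d^Ty(x)$ over $\mathcal D\cap\mathcal X$.

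Form a graph on the admissible sets $J$ with $R_J\cap\mathcal D\ne\emptyset$, joining two sets if they differ in one index. If $x\in R_J\cap\mathcal D$, then Lemma 2.1(iii) shows that deleting indices one at a time gives a path from $J$ to $J(x)$. So any two cells that meet in $\mathcal D$ belong to the same component. The cells are closed and cover the convex set $\mathcal D\cap\mathcal X$, so the graph is connected.

Two linear programs give a point $x\in\mathcal D\cap\mathcal X$ and its least element, or show infeasibility. Start a graph search at $J(x)$. For each admissible set $J$ encountered, minimize $c^Tx+d^Ty^J(x)$ over $R_J\cap\mathcal D$, which also tests whether $J$ belongs to the graph. This takes one linear program at the start and at most $m$ for each set visited. The best point found is optimal. ∎

For diagonally dominant matrices, the bound needs no condition number.

**Example 4.1** Let $M$ be a Z-matrix with $e^TM\ge0$, such as the Laplacian of a weighted undirected graph. For admissible $J$ and $i\notin J$ we have $e^TM_{JJ}\ge-M_{iJ}$. Multiplying by $M_{JJ}^{-1}\ge0$ gives $0\le-M_{iJ}M_{JJ}^{-1}\le e^T$, and therefore

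$$K\le\sum_{i,j}|N_{ij}|.$$

In Example 4.1 of [5], $M$ is the Laplacian of a path, $n=2$, and $N$ has two nonzero entries, both equal to one. Keep this $N$, replace the path by any weighted graph, and let $p$ be as in Theorem 2.1 with $\sigma\le2$. Then

$$\mathbb E\,\nu\le144\,m^2\sqrt{2/\sigma},$$

whatever the weights are. The same bound holds for every regularized matrix $M+\mu I$ with $\mu>0$.

Our second application concerns the input convex ReLU networks of Amos, Xu and Kolter [1]. Their hidden units satisfy

$$y_i=\Big(\sum_{l<i}B_{il}y_l-N_ix-p_i\Big)^+,\qquad B_{il}\ge0.$$

This is (1.1) with the unit triangular M-matrix $I-B$. Here $K$ is the largest $\ell_1$-norm of the gradient of a pre-activation, over all patterns of active units.

**Proposition 4.2** *Consider an input convex ReLU network with $n$ inputs, $m$ hidden units and fixed weights. Suppose that its biases are independent with densities at most $1/\sigma$. Then, at any depth, the expected number of activation regions in $Q$ is at most $(12m)^n\max(1,K/\sigma)^{(n-1)/2}$. In the setting of Corollary* 3.1*, this order is attained with $\lceil1/\varepsilon\rceil+1$ hidden layers and skip connections.*

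*Proof* By Remark 2.1, the activation regions correspond almost surely to the nonempty cells. Apply Theorem 2.1 for the upper bound and the network (3.2)–(3.4) for the lower bound. ∎

## 5 Final remark

Convexity of the implicit solution function controls the partition of the parameter space as well as the objective of (1.2). For affine $q$ and independent noise in $p$, it lowers the exponent of $1/\sigma$ in the expected number of pieces from $n$ to $(n-1)/2$. No further reduction is possible for symmetric or for triangular M-matrices.

The matching lower bound requires $m\ge\sigma^{-\varepsilon}$, and its constant depends on $n$ and $\varepsilon$. We have not determined the exact order when $m$ grows more slowly than every power of $1/\sigma$. The convexity theorem of [5] also covers nonlinear concave $q$. In that case the cells need not be polytopes, so counting vertices no longer suffices, and we do not know whether the expected number of supports obeys the same bound.
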